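# Learning Through Depth Degeneracy: The Infinite-Depth Posterior of Fully Connected ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A very deep ReLU network with random weights gives all inputs the same label. We determine what the network becomes when it is conditioned to classify a training set correctly. For every sufficiently large fixed width, this Bayesian posterior converges as the depth $L$ tends to infinity. Whatever the input dimension and the number of classes, the limit is a scalar-valued random encoder followed by an independent random decoder, conditioned on the labels. The marginal likelihood is asymptotic to $CL^{-3/2}\Lambda^L$, where $\Lambda$ is explicit and depends only on the width.

Conditioning does not remove the degeneracy. All but boundedly many layers act linearly on the data, the hidden representations lie exponentially close to one great circle, and the logarithm of the angle between two classes traces a Brownian excursion. Nevertheless, the limit learns teacher networks of the same width at the rate $\ln N/N$ from $N$ samples.

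## 1 Introduction

Each added layer enlarges the class of functions that a network can represent, but makes a randomly initialized network more trivial. A deep ReLU network with Gaussian weights maps any two inputs to almost the same direction (Schoenholz et al., 2017; Hayou et al., 2019), and deep Gaussian processes have related pathologies (Duvenaud et al., 2014; Dunlop et al., 2018). Jakub and Nica (2024) found that at finite width this *depth degeneracy* is exponentially fast, and observed that the most affected architectures tend to train badly. This theory describes the network before it has seen data. It does not say what a very deep network looks like when it does fit a training set, or whether it has then learned anything.

The Bayesian form of this question asks for the law of the random network given the labels. At infinite width, the answer is a Gaussian process posterior (Neal, 1996). At infinite depth, there are answers for linear networks (Hanin and Zlokapa, 2023) and for *shaped* activations that approach the identity (Hanin and Zlokapa, 2024; Hanin and Jiang, 2026). For the ordinary ReLU at fixed width, the prior has a trivial limit and the labels have vanishing probability. To our knowledge, it was not known whether the posterior has a limit at all. We prove that it does, and we identify it.

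### 1.1 Main Results for the Posterior

Consider a bias-free network of width $n$ on inputs $x\in\mathbb R^d\setminus\{0\}$, with $K\ge2$ classes:
$$F^0(x)=x,\qquad F^\ell(x)=\varphi(W^\ell F^{\ell-1}(x)),\qquad f_L(x)=\arg\max_{k\in[K]}\,(W^{\rm out}F^L(x))_k .$$
Here $\varphi(z)=\max\{z,0\}$ and all weights are independent $\mathcal N(0,1)$. Rescaling a layer changes neither angles nor labels, so He initialization is included. If $F^L(x)=0$, we call $x$ *dead* and put $f_L(x)=\dagger$.

The posterior $\Pi_L$ is the law of the weights conditioned on
$$\mathrm{Fit}_L=\{f_L(x_j)=y_j\text{ for }1\le j\le N\}.$$
We always assume that two classes occur, and order the data so that $y_1\ne y_2$ both lie in $[K]$. With $\psi_1$ the trigamma function, define
$$\lambda_k=2^{-n}\binom nk\frac{\Gamma(\frac k2-\frac14)^2}{\Gamma(\frac{k-1}2)\Gamma(\frac k2)},\qquad \Lambda=\sum_{k=2}^n\lambda_k,\qquad \sigma^2=\frac1{2\Lambda}\sum_{k=2}^n\lambda_k\,\psi_1\!\left(\tfrac k2-\tfrac14\right).\tag{1}$$
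Then $\Lambda=1-\frac1{4n}+\mathcal O(n^{-2})$ and $\sigma^2=\frac2n+\mathcal O(n^{-2})$. Throughout the paper, the width is fixed and satisfies $n\ge n_0$, where $n_0$ is an absolute constant.

**Theorem 1 (The infinite-depth posterior).** *Let $x_1,x_2$ make an angle $\theta_0>0$. There are independent random functions*
$$u:\mathbb R^d\setminus\{0\}\to\mathbb R\cup\{\dagger\},\qquad g:\mathbb R\cup\{\dagger\}\to[K]\cup\{\dagger\},$$
*such that for all further inputs $x_3,\dots,x_N$ and all $y_3,\dots,y_N\in[K]\cup\{\dagger\}$,*
$$\lim_{L\to\infty}L^{3/2}\Lambda^{-L}\,\mathbf P(\mathrm{Fit}_L)=h(\theta_0)\,\mathbf P\big(g(u(x_j))=y_j\text{ for }1\le j\le N\big).\tag{2}$$
*The function $h$ depends only on $n$ and $K$, and $h(\theta)\sim c\,\theta^{1/2}\ln(1/\theta)$ as $\theta\to0$ for some $c>0$.*

*The limit is positive whenever the inputs have distinct directions and all labels lie in $[K]$. For every such training set, the finite-dimensional distributions of $f_L$ under $\Pi_L$ therefore converge to those of $g\circ u$ conditioned to fit the data.*

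Both functions are constructed in Section 3.1. The *encoder* $u$ records where an input lands along the line onto which the early layers squeeze the data. Its law does not involve the labels. The *decoder* $g$ is a network of random depth applied to an infinitesimal segment. Its law does not involve the inputs.

#### 1.1.1 Consequences and Comparison to Earlier Work

The factor $L^{-3/2}\Lambda^L$ is the same for every non-constant labelling. It is the price of carrying one real number through $L$ layers, and it cancels from the posterior. In particular, the Bayes factor between two such labellings has a finite positive limit.

The closest result in spirit is the bottleneck theory of Jacot (2023a,b). It shows that networks of *minimal weight norm* develop low-dimensional hidden representations at large depth, and approach rank one on finite data. Theorems 1 and 2 show that a bottleneck also forms in *typical* interpolating networks, with no optimization, and give its limiting law. Low-rank stretches of layers have been observed in trained networks by Masarczyk et al. (2023).

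The measure $\Pi_L$ is the "guess and check" learner studied by Valle-Pérez et al. (2019), Chiang et al. (2023) and Peleg and Hein (2024). Alexander et al. (2025) analyze its large-depth behaviour for linear matrix factorization. For unshaped nonlinear networks, the large-depth limit theorems of Li and Nica (2024) and Kogler et al. (2026) concern the prior. They do not determine $\Pi_L$, which lives on an exponentially rare event.

#### 1.1.2 More Detailed Results for the Hidden Layers

Let $\theta_\ell$ be the angle between $F^\ell(x_1)$ and $F^\ell(x_2)$.

**Theorem 2 (The bottleneck).** *Fix a training set with distinct directions and labels in $[K]$. Let $\mathcal X$ be a finite set of inputs containing it. Under $\Pi_L$ the following hold, where (a) and (b) refer to the inputs of $\mathcal X$ that are alive at layer $m$.*

*(a) With probability at least $1-Cm^{-1/2}$, these inputs share one activation pattern in each of the layers $m+1,\dots,L-m$.*

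*(b) With probability tending to one as $m\to\infty$, uniformly in $L$, their representations in every layer $\ell\in[m,L-m]$ are within angle $e^{-c\ell}$ of the plane spanned by $F^\ell(x_1)$ and $F^\ell(x_2)$.*

*(c) As $L\to\infty$, the process $\big(-\ln\theta_{\lfloor sL\rfloor}/(\sigma\sqrt L)\big)_{0\le s\le1}$ converges in law to the standard Brownian excursion.*

*The constants $c,C>0$ do not depend on $m$ or $L$.*

Thus a network that fits its data still collapses them. In the middle layers, the data occupy an arc of length $e^{-\Theta(\sqrt L)}$ and thickness $e^{-\Omega(L)}$. The nonlinear computation takes place at the two ends.

### 1.2 Consequences for Learning: The Limit Generalizes

If the width is sent to infinity first, the infinitely deep ReLU tangent kernel classifier reduces to a majority vote (Radhakrishnan et al., 2023). At fixed width, the usual bound on test error by $\ln(1/\mathbf P(\mathrm{Fit}_L))/N$ diverges with $L$. The limit in Theorem 1 is nevertheless a sound learning rule.

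**Theorem 3.** *Let $K=2$, and let the class be determined by the sign of a bias-free ReLU network $f^*$ with $L_*$ hidden layers of width at most $n$. Let $\mu$ be a distribution on the unit sphere that charges both classes and satisfies $\mu(|f^*|\le s)=\mathcal O(s)$. Draw $N$ training inputs independently from $\mu$. For all large $N$, the expected test error of a sample from the infinite-depth posterior is at most*
$$7p\,\frac{\ln N}{N},\qquad p=n(d+nL_*).$$
*Training sets containing only one class are counted as having error one.*

Our results concern exact labels and the Bayesian posterior, and make no claim about gradient descent. We have not computed $n_0$ or the rate of convergence in (2).

### 1.3 The Angle Process and Conditioned Random Walks

Jakub and Nica (2024) approximate $\ln\sin^2\theta_\ell$ by a chain whose increments have mean $-\frac2n-\frac2{3\pi}\theta_\ell$ and variance $\frac8n$. To separate two classes, the network has to cancel this drift. At tiny angles, a Gaussian calculation puts the cost at $(2/n)^2/(16/n)=1/(4n)$ per layer, in agreement with (1). The term $-\frac2{3\pi}\theta_\ell$ makes larger angles more expensive, so the conditioned chain makes one long excursion through tiny angles.

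At fixed width, an error of $\mathcal O(n^{-2})$ per layer is too large for this argument. Moreover, the logarithm is $-\infty$ with positive probability, as Matzberger and Prochno (2026) point out. We work instead with an exact inequality for $\mathbf E\,\theta_\ell^{1/2}$.

Tilting a random walk and conditioning it to stay positive is the established method for weakly subcritical branching processes in random environment (Guivarc'h and Liu, 2001; Afanasyev et al., 2012), and we borrow it from there. The work here is to control the nonlinear layers and to reduce many interacting inputs to a single walk.

### 1.4 Outline

Section 2 describes one layer near one input and gives upper bounds valid at every depth. Section 3 constructs the decoder and the encoder and proves the three theorems. Appendix A contains the one-layer estimate, a renewal argument and the proof of positivity.

## 2 ReLU Networks Near a Single Input

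| Symbol | Definition |
|---|---|
| $\theta_\ell(x,x')$ | Angle between $F^\ell(x)$ and $F^\ell(x')$, set to $0$ if either is dead |
| $\theta_\ell$ | $\theta_\ell(x_1,x_2)$ |
| $c_\ell$ | Unit vector in the direction of $F^\ell(x_1)$ |
| $v_\ell(x)$ | The vector orthogonal to $c_\ell$ with $F^\ell(x)\propto c_\ell+v_\ell(x)$, defined at acute angles |
| $H(\theta)$ | $\theta^{1/2}\ln(e^2\pi/\theta)$, which is increasing on $[0,\pi]$, with $\theta^{1/2}\le H(\theta)\le C\theta^{3/8}$ |
| $\langle k\rangle$ | $1+k$ |

Constants may depend on $n$ and $K$. In Section 3 they may also depend on the fixed data. We use repeatedly that the convolution of two $\mathcal O(\langle k\rangle^{-3/2})$ sequences is again $\mathcal O(\langle k\rangle^{-3/2})$.

Given the first $\ell$ layers, the rest is a fresh network, and the law of its angles and labels depends only on the angles between its inputs. We may therefore regard any planar set of inputs as lying in $\mathbb R^n$.

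Fix a unit vector $c\in\mathbb R^n$ and a Gaussian matrix $W$ with rows $W_i$. Put
$$G=Wc,\qquad a=\varphi(G),\qquad c'=a/|a|,\qquad D=\mathrm{diag}(1\{G_i>0\}),\qquad Q=I-c'c'^{\top}.$$
For $v\perp c$, define
$$Av=\frac{QDWv}{|a|},\qquad b(v)=\frac{\langle c',DWv\rangle}{|a|},\qquad M=\max_i\frac{|W_i|}{|G_i|}\ge1,$$
with $A=0$ and $b=0$ if $a=0$. Since $|DWv|\le M|v||a|$ and $\mathbf P(M>s)\le C/s$,
$$|Av|,\ |b(v)|\le M|v|,\qquad \mathbf EM^{s}<\infty\quad\text{for }s<1.\tag{3}$$
If $M|v|<r$, then $rc+v$ has the activation pattern of $c$, and
$$\varphi(W(rc+v))=|a|\big((r+b(v))c'+Av\big).\tag{4}$$
If an input makes angle $\theta$ with $c$, its new angle satisfies
$$\theta'\le7M\theta.\tag{5}$$
This follows from (4) when $\theta\le1/(4M)$, and from $\theta'\le\pi/2$ otherwise.

Write $A_\ell,b_\ell,M_\ell$ for these objects when $W=W^\ell$ and $c=c_{\ell-1}$. Once $x_1$ is dead, put $A_\ell=0$ and $M_\ell=1$.

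**Lemma 4 (Linearization).** *Suppose that $|v_m(x)|\le\frac14$ and that $x_1$ is alive at layer $k\ge m$. Put*
$$\tilde v_k=A_k\cdots A_{m+1}v_m(x),\qquad \Sigma_k=\sum_{m\le j<k}M_{j+1}|\tilde v_j|.$$
*If $\Sigma_k\le\frac14$, then $x$ and $x_1$ share their activation patterns in layers $m+1,\dots,k$, and*
$$F^k(x)\propto r_kc_k+\tilde v_k,\qquad r_k=1+\sum_{m\le j<k}b_{j+1}(\tilde v_j),\qquad |r_k-1|\le\Sigma_k.$$
*Moreover, $|\tilde v_k|\le\frac14$ and $\frac12|\tilde v_k|\le\theta_k(x_1,x)\le2|\tilde v_k|$. The condition $\Sigma_k\le\frac14$ holds whenever $\sum_{m\le j<k}M_{j+1}\theta_j(x_1,x)\le\frac18$.*

**Proof.** Induct on $k$ using (3) and (4). The comparison of angles follows from $\tan\theta_k(x_1,x)=|\tilde v_k|/r_k$. The last claim follows by the same induction, since $|\tilde v_j|\le2\theta_j(x_1,x)$ at every earlier step. ∎

### 2.1 The Tilted Random Walk

Let $B\sim\mathrm{Bin}(n,\frac12)$ be the number of active neurons. If $B\le1$, then $A=0$. Given $B\ge2$, the stretch $|Av|/|v|$ is a ratio $\chi_{B-1}/\chi_B$ of independent chi variables, because $Wv$ is independent of $G$.

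Similarly, let $v'\perp c$ be orthogonal to $v\neq0$. The component $(Av')^\perp$ of $Av'$ orthogonal to $Av$ has length $|v'|\chi_{B-2}/\chi_B$, where $\chi_0=0$. The moments of the chi distribution give
$$\mathbf E|Av|^{1/2}=\Lambda|v|^{1/2},\qquad \mathbf E|(Av')^\perp|^{1/2}=\Lambda'|v'|^{1/2},\qquad\text{with }\Lambda'<\Lambda.\tag{6}$$

Put $\tau_k=|A_k\cdots A_1v|$, and let $\mathbf P^*$ have density $\Lambda^{-k}(\tau_k/\tau_0)^{1/2}$ on the first $k$ layers. Under $\mathbf P^*$, the event $B=j$ has probability $\lambda_j/\Lambda$, and the stretch becomes a ratio of two independent $\chi_{j-1/2}$ variables. Hence $-\ln\tau_k$ is a *symmetric* random walk. Its step $X$ has variance $\sigma^2$ and a bounded positive density, and $\mathbf E^*e^{|X|}<\infty$.

**Fact 1 (Walks that stay positive).** *Let $S_k$ have step $X$ and start at $s\ge0$. Let $T=\min\{k:S_k<0\}$.*

*(a) For $z\geq0$, $\ \mathbf P^*_s(T>k,\ S_k\in[z,z+1])\le C(1+s)(1+z)\langle k\rangle^{-3/2}$.*

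*(b) There are a function $U$, with $U(s)/s\to1$ as $s\to\infty$, and a nonzero measure $\nu$ such that*
$$k^{3/2}\,\mathbf E^*_s[\phi(S_k);T>k]\to U(s)\int\phi\,d\nu$$
*for every continuous, exponentially decaying $\phi$ on $[0,\infty)$.*

*(c) Given $T>k$ and $S_k=z$, the path rescaled by $k$ in time and $\sigma\sqrt k$ in space converges to the standard Brownian excursion, uniformly for bounded $s$ and $z$.*

*(d) The overshoot $-S_T$ converges in law as $s\to\infty$.*

Parts (a) and (b) are in Afanasyev et al. (2012, Section 2), where (b) is stated through Laplace transforms. Part (c) is due to Caravenna and Chaumont (2013). Part (d) is the renewal theorem for ladder heights (Feller, 1971).

For $\tau_0\le1$, put $S_k=-\ln\tau_k$ and
$$w_k(\tau_0):=\Lambda^{-k}\mathbf E\Big[\tau_k^{5/8};\ \max_{j\le k}\tau_j\le1\Big]=\tau_0^{1/2}\,\mathbf E^*\big[e^{-S_k/8};\,T>k\big].$$
By (a) and the strong Markov property, the expected time spent in $[z,z+1]$ before $T$ is at most $C(1+z)^2$, from any starting point. Together with (a) itself, this gives
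$$w_k(\tau_0)\le CH(\tau_0)\langle k\rangle^{-3/2},\qquad \sum_kw_k(\tau_0)\le C\tau_0^{1/2}.\tag{7}$$

### 2.2 Upper Bounds at Every Depth

The next lemma says that the nonlinearity never makes it cheaper to keep two inputs apart. It is the reason for the condition $n\ge n_0$. We also take $n_0\geq4$ large enough that $\Lambda>e^{-1/2}$.

**Lemma 5 (Half moment).** *There is $c>0$ such that $\mathbf E\,\theta_1^{1/2}\le\Lambda\,\theta_0^{1/2}(1-c\theta_0)$ for all $\theta_0\in[0,\pi]$.*

It follows that the true angle obeys the same bounds as the killed walk.

**Proposition 6.** *Let $Z_k(\theta_0)=\Lambda^{-k}\mathbf E\,\theta_k^{5/8}$. Then*
$$Z_k(\theta)\le CH(\theta)\langle k\rangle^{-3/2},\qquad \sum_kZ_k(\theta)\le C\theta^{1/2}.\tag{8}$$

These are proved in Appendices A.1 and A.2. A Gaussian hyperplane separates two vectors at angle $\theta$ with probability $\theta/\pi$. The readout therefore gives them different labels with probability at most $K^2\theta$, and so
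$$\mathbf P(\mathrm{Fit}_L)\le C\Lambda^LZ_L(\theta_0)\le C\Lambda^LH(\theta_0)\langle L\rangle^{-3/2}.\tag{9}$$

The same two-input bound controls the effect of moving any number of inputs.

**Lemma 7 (Continuity).** *Let $\mathrm{Fit}_L$ and $\mathrm{Fit}'_L$ refer to the same network and labels, and to nonzero inputs $x_j$ and $x_j'$ at angles $\alpha_j=\theta_0(x_j,x'_j)$. Put $\mathrm{err}_L=\Lambda^{-L}\mathbf P(\mathrm{Fit}_L\triangle\mathrm{Fit}'_L)$. Then, with $C$ independent of $N$,*
$$\mathrm{err}_L\le C\langle L\rangle^{-3/2}\sum_jH(\alpha_j),\qquad \sum_L\mathrm{err}_L\le C\sum_j\alpha_j^{1/2}.$$

**Proof.** On the symmetric difference, one of the two lists is fitted and $f_L(x_j)\ne f_L(x'_j)$ for some $j$. The probability that both of these inputs are alive and get different labels is at most $C\Lambda^LZ_L(\alpha_j)$.

Otherwise, for some $k<L$, both are alive at layer $k$ and exactly one dies at layer $k+1$. Their activation patterns then differ in that layer, which has conditional probability at most $n\theta_k(x_j,x'_j)/\pi$. Given the first $k+1$ layers, (9) bounds the probability of fitting either list by $C\Lambda^{L-k}\langle L-k\rangle^{-3/2}$. Hence
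$$\mathrm{err}_L\le C\sum_j\sum_{k\le L}Z_k(\alpha_j)\langle L-k\rangle^{-3/2},$$
and (8) gives both claims. ∎

## 3 The Encoder and the Decoder

### 3.1 Statement of Results and Outline of Method

We first solve the problem for inputs on a short segment. We then show that the early layers of a conditioned network bring any inputs into that position.

Let $t\in\mathbb R^N$ have $t_1=0$ and $t_2=1$. For the inputs $(1,\varepsilon t_j)\in\mathbb R^2$ with labels $y$, put
$$p_L(\varepsilon)=\Lambda^{-L}\mathbf P(\mathrm{Fit}_L),\qquad V_\varepsilon=\varepsilon^{-1/2}\sum_{L\ge0}p_L(\varepsilon).$$
By (8), (9) and Lemma 7, $V_\varepsilon$ is bounded and continuous in $\varepsilon>0$. It is also $\frac12$-Hölder in $t$, uniformly in $\varepsilon$.

**Proposition 8 (Inputs on a line).** *The limit $V(t,y)=\lim_{\varepsilon\to0}V_\varepsilon$ exists. There is $c_*>0$, depending only on $n$, such that*
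$$\lim_{\varepsilon\to0}\ \limsup_{L\to\infty}\ \left|\frac{L^{3/2}p_L(\varepsilon)}{\varepsilon^{1/2}\ln(1/\varepsilon)}-c_*V(t,y)\right|=0.\tag{10}$$

**Lemma 9 (Positivity).** *Suppose that all labels lie in $[K]$. If the $t_j$ are distinct, then $V(t,y)>0$. For any inputs with distinct directions, $\liminf_LL^{3/2}\Lambda^{-L}\mathbf P(\mathrm{Fit}_L)>0$.*

Lemma 9 is proved in Appendix A.3. Let $V^{(2)}$ be the value of $V$ when $N=2$. The **decoder** is defined by $g(\dagger)=\dagger$ and
$$\mathbf P\big(g(t_j)=y_j\text{ for }1\le j\le N\big)=V(t,y)/V^{(2)}.\tag{11}$$
These distributions are consistent, because they are so before the limit. The Hölder bound makes $g$ continuous in probability, so it has a measurable version.

**Proposition 10 (Two inputs).** *For $N=2$, the limit $h(\theta_0)=\lim_LL^{3/2}\Lambda^{-L}\mathbf P(\mathrm{Fit}_L)$ exists. It satisfies*
$$\mathbf E\,h(\theta_1)=\Lambda h(\theta_0),\qquad cH\le h\le CH,\qquad h(\theta)\sim c_*V^{(2)}\theta^{1/2}\ln(1/\theta)\ \text{ as }\theta\to0.$$

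We can therefore define a law $\mathbf P^\uparrow$ on infinitely deep networks by its density on the first $m$ layers:
$$\frac{d\mathbf P^\uparrow}{d\mathbf P}=\Lambda^{-m}\,\frac{h(\theta_m)}{h(\theta_0)}.\tag{12}$$

**Proposition 11 (The encoder).** *Under $\mathbf P^\uparrow$, $\theta_k\to0$ almost surely. For each input $x$, almost surely either $x$ dies or there is a real number $u(x)$ such that*
$$|v_k(x)-u(x)\,v_k(x_2)|=o(\theta_k).$$

This defines the **encoder**, with $u(x)=\dagger$ if $x$ dies. Note that $u(x_1)=0$ and $u(x_2)=1$.

### 3.2 Inputs on a Line: Proof of Proposition 8

Write the inputs as $c_0+t_jv$ with $|v|=\varepsilon$. Put $\tilde v_k=A_k\cdots A_1v$ and $\tau_k=|\tilde v_k|$. Fix $\delta\in(\varepsilon,1)$ and let $S_k=\ln(\delta/\tau_k)$, so that $T$ is the first time that $\tau_k>\delta$.

**Replacing the network by its linearization.** The $k$-th *hybrid* replaces the representations at layer $k\wedge T$ by $c_{k\wedge T}+t_j\tilde v_{k\wedge T}$, and then applies the remaining layers. It is declared not to fit if $x_1$ has died. Hybrid $0$ is the true network. Let $\widetilde{\mathrm{Fit}}_L$ be the event that $T\le L$ and hybrid $L$ fits the labels.

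Hybrids $k$ and $k+1$ can differ only if $k<T$. Condition on the first $k+1$ layers and write $\eta=M_{k+1}\tau_k$.

- If $\eta\|t\|_\infty\le\frac12$, then (4) shows that their representations at layer $k+1$ differ by angles at most $C\eta^2$. We apply Lemma 7.
- If $\eta\|t\|_\infty>\frac12$, we apply (9) to each hybrid.

In both cases, the probability that exactly one of them fits is at most $C\eta^{3/4}\Lambda^{L-k}\langle L-k\rangle^{-3/2}$. If $T>L$, then hybrid $L$ fits with conditional probability at most $C\tau_L$. Since $\tau_k^{3/4}\le\delta^{1/8}\tau_k^{5/8}$ before $T$, summing over $k$ and using (3) gives
$$\Lambda^{-L}\mathbf P\big(\mathrm{Fit}_L\triangle\widetilde{\mathrm{Fit}}_L\big)\le C\delta^{1/8}\sum_{k\le L}w_k(\varepsilon)\langle L-k\rangle^{-3/2}.\tag{13}$$
The constant is uniform for bounded $t$. By (7), the right side is at most $C\delta^{1/8}H(\varepsilon)\langle L\rangle^{-3/2}$, and its sum over $L$ is at most $C\delta^{1/8}\varepsilon^{1/2}$.

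For $z\ge0$, put $\phi_j(z)=(\delta e^z)^{-1/2}p_j(\delta e^z)$. These functions are continuous, they are bounded by $C\delta^{-1/2}\langle j\rangle^{-3/2}$, and they sum to $V_{\delta e^z}$. With $s=\ln(\delta/\varepsilon)$, the change of measure gives
$$\Lambda^{-L}\mathbf P\big(\widetilde{\mathrm{Fit}}_L\big)=\varepsilon^{1/2}\sum_{k\le L}\mathbf E^*_s\big[\phi_{L-k}(-S_k);\,T=k\big].\tag{14}$$

**Existence of $V$.** Summing (13) and (14) over $L$ yields
$$V_\varepsilon=\mathbf E_s^*\,V_{\delta e^{-S_T}}+\mathcal O(\delta^{1/8}).$$
By Fact 1(d), the expectation converges as $\varepsilon\to0$. The upper and lower limits of $V_\varepsilon$ thus differ by $\mathcal O(\delta^{1/8})$, and $\delta$ is arbitrary.

**Proof of (10).** For bounded continuous $\phi$, apply Fact 1(b) to $z\mapsto\mathbf E^*[\phi(-z-X);\,z+X<0]$. This gives a finite measure $\varpi$, of mass $c_*>0$, such that
$$k^{3/2}\,\mathbf E^*_s[\phi(-S_k);T=k]\to U(s)\int\phi\,d\varpi.$$
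Fact 1(a) likewise gives $\mathbf P_s^*(T=k)\le C(1+s)k^{-3/2}$.

Multiply the sum in (14) by $L^{3/2}$. By dominated convergence, the terms with $k\ge L/2$ converge to
$$U(s)\int V_{\delta e^z}\,\varpi(dz).$$
The terms with $k<L/2$ total at most $C\delta^{-1/2}$. Now divide by $\ln(1/\varepsilon)$ and let $\varepsilon\to0$, using $U(s)\sim\ln(1/\varepsilon)$. The error (13) contributes $\mathcal O(\delta^{1/8})$. Finally, the integral tends to $c_*V(t,y)$ as $\delta\to0$. ∎

### 3.3 Convergence onto a Line: Proofs of Propositions 10 and 11

**Proof of Proposition 10.** Let $\overline h$ and $\underline h$ be the upper and lower limits. Both are at most $CH$ by (9), and both have the stated asymptotics at $0$ by (10). Hence for every $\eta>0$ there is $C_\eta$ such that
$$\overline h(\theta)-\underline h(\theta)\le\eta\,\underline h(\theta)+C_\eta\theta^{5/8}.$$
Conditioning on $m$ layers and applying Fatou's lemma in both directions gives
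$$\overline h(\theta_0)\le\Lambda^{-m}\mathbf E\,\overline h(\theta_m),\qquad \underline h(\theta_0)\ge\Lambda^{-m}\mathbf E\,\underline h(\theta_m).$$
Therefore $\overline h-\underline h\le\eta\,\underline h+C_\eta Z_m$. Let $m\to\infty$ and then $\eta\to0$. The limit exists, and the two inequalities become the eigenvalue equation. The function $h$ is continuous by Lemma 7 and positive by Lemma 9, so $h\ge cH$. ∎

**Proof of Proposition 11.** Put $d_k=\theta_k+\theta_k(x_1,x)$. By (5), $H(\theta_{k+1})\le C(M_{k+1}d_k)^{3/8}$. So (3) and (8) give, for $k\geq1$,
$$\Lambda^{-k}\,\mathbf E\big[(M_{k+1}d_k)^{1/4}H(\theta_{k+1})\big]\le C\langle k\rangle^{-3/2}.\tag{15}$$
By (12), it follows that $\sum_kM_{k+1}d_k<\infty$ almost surely under $\mathbf P^\uparrow$. In particular, $\theta_k\to0$.

Fix $m\ge1$. For $k>m$, let $\mathcal A_k$ be the event that $x$ is alive at layer $m$, that $\theta_m>0$, and that
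$$\sum_{m\le j<k}M_{j+1}d_j\le\tfrac18.$$
On this event, Lemma 4 applies to both $x$ and $x_2$. Decompose their linearized vectors as
$$\tilde v_k(x)=\tilde u_k\,\tilde v_k(x_2)+\omega_k,\qquad \omega_k\perp\tilde v_k(x_2).$$
The quantity $q_k=|A_k\omega_{k-1}|/|\tilde v_k(x_2)|$ bounds both $|\tilde u_k-\tilde u_{k-1}|$ and $|\omega_k|/|\tilde v_k(x_2)|$.

Since $\omega_k=(A_k\omega_{k-1})^\perp$, equation (6) gives
$$\mathbf E\big[|A_k\omega_{k-1}|^{1/2};\,\mathcal A_k\big]\le(\Lambda')^{k-1-m}.$$
We also have $H(\theta_k)\le Ck(\theta_k^{1/2}+e^{-k/2})$, and $\theta_k\le2|\tilde v_k(x_2)|$ on $\mathcal A_k$. Thus
$$\Lambda^{-k}\,\mathbf E\big[H(\theta_k)\min\{1,q_k^{1/2}\};\,\mathcal A_k\big]\le C_m\,k\gamma^k,\qquad \gamma=\frac{\max\{\Lambda',e^{-1/2}\}}\Lambda<1.\tag{16}$$

Under $\mathbf P^\uparrow$, we conclude that $\sum_kq_k<\infty$ almost surely on $\bigcap_k\mathcal A_k$. There $\tilde u_k$ converges and $|\omega_k|=o(\theta_k)$. The factors $r_k$ of Lemma 4 converge to limits in $[\frac34,\frac54]$, and $v_k=\tilde v_k/r_k$. This proves the claim on $\bigcap_k\mathcal A_k$. If $x$ never dies, then almost surely this event holds for some $m$. ∎

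### 3.4 The Posterior: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** By (12),
$$L^{3/2}\Lambda^{-L}\mathbf P(\mathrm{Fit}_L)=h(\theta_0)\,\mathbf E^\uparrow Y_{m,L},\qquad Y_{m,L}=\frac{L^{3/2}\Lambda^{m-L}\,\mathbf P(\mathrm{Fit}_L\mid W^1,\dots,W^m)}{h(\theta_m)}.$$
By (9), $Y_{m,L}\le C$ for $L\ge2m$. The conditional probability is a deterministic function of the directions at layer $m$.

Fix an infinite network for which Proposition 11 holds at every $x_j$. For large $m$, the inputs with $u(x_j)=\dagger$ have already died. If one of them has $y_j\ne\dagger$, then $Y_{m,L}=0$. Otherwise we may discard them.

Each remaining input is within angle $o(\theta_m)$ of $c_m+u(x_j)v_m(x_2)$. By Lemma 7, replacing the inputs by these points changes $Y_{m,L}$ by $o(1)$ as $m\to\infty$, uniformly in $L\ge2m$. Here we use that $H(\eta\theta)/H(\theta)\le\eta^{1/2}(1+\ln(1/\eta))$ for $\eta\leq1$.

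The new points lie on a line, with $t_j=u(x_j)$ and $\varepsilon=\tan\theta_m\to0$. Equations (10) and (11), with the asymptotics of $h$, now give
$$\lim_{m\to\infty}\limsup_{L\to\infty}\Big|Y_{m,L}-\mathbf P\big(g(u(x_j))=y_j\text{ for all }j\ \big|\ u\big)\Big|=0\qquad\mathbf P^\uparrow\text{-almost surely}.$$
The reverse Fatou lemma and bounded convergence prove (2). Positivity is Lemma 9.

A posterior probability for finitely many test labels is a ratio of two probabilities of the form $\mathbf P(\mathrm{Fit}_L)$. Applying (2) to both gives the last claim. ∎

**Proof of Theorem 2.** By (2) and (9), the density of $\Pi_L$ on the first $k$ layers is at most
$$CL^{3/2}\langle L-k\rangle^{-3/2}\Lambda^{-k}H(\theta_k).\tag{17}$$

*(a)* For each $x\in\mathcal X$, equations (15) and (17) show that $\sum_{m\le k<L-m}(M_{k+1}d_k)^{1/4}$ has posterior mean at most $Cm^{-1/2}$. When this sum is at most $\frac12$, Lemma 4 applies up to layer $L-m$. Use Markov's inequality and a union bound over $\mathcal X$.

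*(b)* Linearize from a layer $m_0<m$. Since $L\le\langle k\rangle\langle L-k\rangle$, equations (16) and (17) give
$$\Pi_L\big(\mathcal A_k,\ q_k>e^{-ck}\big)\le C_{m_0}\,k^{5/2}\gamma^ke^{ck/2}.$$
This is summable for small $c$. On $\mathcal A_k$, the angle from $F^k(x)$ to the plane is at most $q_k$. By (a), the total failure probability is at most $Cm_0^{-1/2}$ plus the tail of this series from $m$. Let $m\to\infty$ and then $m_0\to\infty$.

*(c)* Put $t^{(m)}_j=\langle v_m(x_j),v_m(x_2)\rangle/|v_m(x_2)|^2$. Let $\mathcal B$ be the event that all training inputs are alive at layer $m$ and
$$\|t^{(m)}\|_\infty\le J_0,\qquad |v_m(x_j)-t^{(m)}_jv_m(x_2)|\le\beta\theta_m\ \text{ for all }j,\qquad\beta'\le\theta_m\le\beta.$$
Start the hybrid of Section 3.2 at layer $m$, with $t=t^{(m)}$ and $v=v_m(x_2)$. Define
$$\mathrm{Fit}^\circ_L=\mathcal B\cap\widetilde{\mathrm{Fit}}_L\cap\{T\ge L-J,\ S_{T-1}\le J\}.$$
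Choose $J_0,\delta,\beta,m,\beta',J$ in this order. Then $\limsup_L\mathbf P(\mathrm{Fit}_L\triangle\mathrm{Fit}^\circ_L)/\mathbf P(\mathrm{Fit}_L)$ can be made arbitrarily small, for the following reasons.

- Proposition 11 and (9) control the complement of $\mathcal B$.
- Lemma 7 and (13) control the passage to the hybrid.
- In (14), the terms with $T<L/2$ have relative weight at most $C_\delta/\ln(1/\beta)$. By Fact 1(a), the other excluded terms have relative weight at most $C_\delta J^{-1/2}$.

The tilting density and the probability that the hybrid fits depend on the walk only through its duration and endpoints. So, given $\mathrm{Fit}^\circ_L$, the first $m$ layers, $T$ and $S_{T-1}$, the path $(S_k)_{m\le k<T}$ is a $\mathbf P^*$-bridge conditioned to stay positive. Its endpoints are bounded and its length is $L-\mathcal O(1)$. Fact 1(c) shows that it converges to the excursion.

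By the proof of (a), $-\ln\theta_k=S_k+\mathcal O_\delta(1)$ for $m\le k\le L-m$, outside an event of probability $Cm^{-1/2}$. It remains to check that $\ln\theta_k$ is tight at boundedly many initial and final layers. For fixed $k$, this follows from (17). For fixed $j$, equations (3), (5) and (8) give
$$\Pi_L(\theta_{L-j}<\eta)\le CL^{3/2}\Lambda^{-L}\,\mathbf E\big[\theta_L^{3/4};\,\theta_{L-j}<\eta\big]\le C_j\,\eta^{1/8}.\qquad∎$$

### 3.5 Generalization: Proof of Theorem 3

We follow the Occam argument of McAllester (1999), which Buzaglo et al. (2024) apply to teacher networks. The additional point is that the depth factor cancels.

Let $\mathcal Z$ be the limit in (2) for the training sample. Outside an event of probability $\mathcal O(1/N)$, both classes occur and $\min_j|f^*(x_j)|\ge N^{-2}$. Call such a sample good.

Some setting of the $p$ weights in the first $L_*+1$ layers computes
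$$\big(\varphi(f^*),\varphi(-f^*),0,\dots,0\big).$$
With prior probability at least $cN^{-6p}$, all these weights are within $N^{-6}$ of that setting. For a good sample, the two classes are then within angle $CN^{-4}$ of two orthogonal directions. By Lemma 7, for large $N$,
$$\mathcal Z\ge cN^{-6p}\big(h(\pi/2)-CN\,H(CN^{-4})\big)\ge c'N^{-6p}.$$

Let $\mathcal W_L$ be the event that the test error of $f_L$ exceeds $\eta$. A fitted sample with both classes contains a fitted pair with different labels. On $\mathcal W_L$, the other $N-2$ points are all fitted with probability at most $e^{-\eta(N-2)}$. Thus (9) gives
$$\mathbf E_{\rm sample}\Big[L^{3/2}\Lambda^{-L}\,\mathbf P(\mathrm{Fit}_L\cap\mathcal W_L);\ \text{good}\Big]\le CN^2e^{-\eta(N-2)}.$$

The posterior test error at depth $L$ is at most $\eta+\Pi_L(\mathcal W_L)$. By Theorem 1 and bounded convergence, it tends to the test error of the limit. Fatou's lemma bounds the expectation of the latter by
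$$\eta+CN^{6p+2}e^{-\eta(N-2)}+C/N.$$
Take $\eta=(6p+3)\ln N/(N-2)$ and note that $p\ge4$. ∎

## Appendix A

### A.1 The Half Moment: Proof of Lemma 5

In this section, $C$ is an absolute constant, and $o(1)$ tends to zero as $n\to\infty$, uniformly in the angle. Write $\theta,\theta'$ for $\theta_0,\theta_1$, and first suppose that $\theta$ is small.

Take the inputs $c$ and $c+\tau e$, where $e\perp c$ is a unit vector and $\tau=\tan\theta$. In the notation of Section 2, put
$$\hat G=We,\quad \Delta=\frac{\varphi(G+\tau\hat G)-a}\tau,\quad\Delta^0=D\hat G,\quad\zeta=\langle\hat G,c'\rangle,\quad\xi=|Ae|=\frac{|Q\Delta^0|}{|a|}.$$
Then $\mathbf E\,\xi^{1/2}=\Lambda$. When both inputs survive,
$$\tan\theta'=\frac{\tau|Q\Delta|}{|a|+\tau\langle\Delta,c'\rangle},\qquad\langle\Delta,c'\rangle\ge\zeta.\tag{18}$$
The inequality holds because $\Delta_i\ge\hat G_i$ whenever $G_i>0$.

Let $E_i$ be the event that $G_i$ and $G_i+\tau\hat G_i$ have opposite signs, in which case we say that neuron $i$ *flips*. It has probability $\theta/\pi$, and it is independent of $G_i^2+\hat G_i^2$ and of the other neurons. Off $E_i$ we have $\Delta_i=\Delta^0_i$. Both $|\Delta_i|$ and $|\Delta_i-\Delta_i^0|$ are always at most $|\hat G_i|$.

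The integral of $\Delta_i^2-(\Delta^0_i)^2$ over $G_i\in\mathbb R$ is $\frac13\tau\hat G_i^3$ if $\hat G_i>0$, and $-\frac23\tau|\hat G_i|^3$ otherwise. Expanding the Gaussian density at zero gives
$$\mathbf E\big[\Delta_i^2-(\Delta_i^0)^2\big]=-\frac\tau{3\pi}+\mathcal O(\tau^3).\tag{19}$$

Fix a small $\eta>0$. Let $\mathcal G$ be the event that $|a|^2$ and $|Q\Delta^0|^2$ both lie in $(1\pm\eta)n/2$, and that $|\zeta|\le\eta\sqrt n$. Bernstein's inequality gives $\mathbf P(\mathcal G^c\mid E_i)\le Ce^{-c_\eta n}$. We bound $(\theta'/\tau)^{1/2}$ in three cases.

**On $\mathcal G$.** We have
$$|Q\Delta|^2\le|\Delta-\zeta c'|^2=|Q\Delta^0|^2+\sum_i\Big(\Delta_i^2-(\Delta^0_i)^2-2\zeta c_i'(\Delta_i-\Delta_i^0)\Big).$$
On $E_i$ we have $c'_i\le\tau|\hat G_i|/|a|$. Using (18) and $(1+z)^{1/4}\le1+z/4$, we get
$$\Big(\frac{\theta'}\tau\Big)^{1/2}\le\xi^{1/2}+C\eta\tau+\frac1{2n}\sum_i\big(\Delta_i^2-(\Delta_i^0)^2\big)+\frac{C\eta}n\sum_i\hat G_i^2\,1_{E_i}.$$
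By (19), the contribution of $\mathcal G$ to the expectation is at most
$$\mathbf E[\xi^{1/2};\mathcal G]-\frac\tau{6\pi}+\tau\big(C\eta+C\tau^2+o(1)\big).$$

**On $\mathcal G^c$, with no flip.** Here $\theta'=0$ unless $B\ge2$. Use (18) if $\tau|\zeta|\le|a|/2$, and $\theta'\le\pi/2$ otherwise. This gives
$$\Big(\frac{\theta'}\tau\Big)^{1/2}\le\xi^{1/2}+C\tau\,1\{B\ge2\}\left(\xi^{1/2}\frac{|\zeta|}{|a|}+\frac{|\zeta|^{3/2}}{|a|^{3/2}}\right).$$
Given $B\ge2$, the bracket has mean at most $CB^{-1/2}$, since $|a|\sim\chi_B$, $|Q\Delta^0|\sim\chi_{B-1}$ and $\zeta\sim\mathcal N(0,1)$ are independent. The contribution is at most $\mathbf E[\xi^{1/2};\mathcal G^c]+o(1)\tau$.

**On $\mathcal G^c$, with a flip.** Here we use $\sin\theta'\le\tau|\hat G|/|a|$. Let $a^{(i)}$ be $a$ with coordinate $i$ removed. If $\theta'>0$, then some flipped neuron $i$ has $a^{(i)}\ne0$. Indeed, if the only active neuron turns off, another must turn on for the second input to survive. The contribution is therefore at most
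$$C\tau\sum_i\mathbf E\Big[\big(|\hat G|/|a^{(i)}|\big)^{1/2};\ a^{(i)}\ne0,\ \mathcal G^c\ \Big|\ E_i\Big]\le C\tau n^2e^{-c_\eta n/3}.$$
The last step is Hölder's inequality with exponents $\frac32$ and $3$, using $\mathbf E\chi_1^{-3/4}<\infty$.

Add the three contributions and use $\tau^{1/2}\le\theta^{1/2}(1+\theta^2)$. Choosing $\eta$ and $\theta_*$ small, and then $n$ large, we obtain
$$\mathbf E\,\theta'^{1/2}\le\theta^{1/2}(\Lambda-\theta/30)\qquad\text{for }\theta\le\theta_*.$$

For $\theta\in[\theta_*,\pi]$, the law of large numbers shows that $\cos\theta'$ converges in probability, uniformly in $\theta$, to the kernel of Cho and Saul (2009):
$$\frac{\sin\theta+(\pi-\theta)\cos\theta}\pi.$$
This exceeds $\cos\theta$ by a positive amount on that compact range. Since $\Lambda\to1$, the lemma follows there as well. ∎

### A.2 A Renewal Argument: Proof of Proposition 6

We split the layers into epochs. If an epoch starts at an angle $\theta>\frac18$, its length is $\mathcal T=1$. Otherwise, linearize $x_2$ as in Lemma 4, put $\tau_k=|\tilde v_k|$, and let
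$$\mathcal T=\min\{k:\Sigma_k>\eta\},$$
where $\eta$ is independent and uniform on $[\frac18,\frac14]$. For functions $\phi$ that vanish at $0$, define
$$a_k(\theta)=\Lambda^{-k}\mathbf E[\theta_k^{5/8};\,k<\mathcal T],\qquad R_k\phi(\theta)=\Lambda^{-k}\mathbf E[\phi(\theta_k);\,\mathcal T=k],\qquad R=\sum_kR_k.$$
The Markov property gives
$$Z_k=a_k+\sum_{1\le l\le k}R_lZ_{k-l}.\tag{20}$$
Write $\psi(\theta)=\theta^{1/2}$. We claim that for some $\kappa<1$,
$$a_k+R_kH\le C\langle k\rangle^{-3/2}H,\qquad\sum_k(a_k+R_kH)\le C\psi,\qquad R\psi\le\kappa\psi.\tag{21}$$
For $\theta>\frac18$, this is immediate from Lemma 5. So let $\theta\le\frac18$.

**Tail bounds.** Lemma 4 gives $a_k\le Cw_k(\tan\theta)$. Given the weights, the event $\mathcal T=k+1$ has probability at most
$$\min\{1,8M_{k+1}\tau_k\}\,1\{\Sigma_k\le\tfrac14\}.$$
When $\Sigma_k\le\frac14$, equation (5) also gives $H(\theta_{k+1})\le C(M_{k+1}\tau_k)^{3/8}$. Using $\min\{1,z\}\le z^{1/4}$ and (3), we get $R_{k+1}H\le Cw_k(\tan\theta)$. The first two claims in (21) now follow from (7).

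**Contraction.** Put $I_s=\sum_k\Lambda^{-k}\mathbf E[\theta_k^s;\,k<\mathcal T]$. By Lemma 5, $\Lambda^{-k}\psi(\theta_k)$ is a supermartingale, and optional stopping gives
$$R\psi\le\psi-cI_{3/2}.$$
On $\{\mathcal T<\infty\}$ we have $\sum_{k<\mathcal T}(8M_{k+1}\tau_k)^{1/4}\ge1$. Insert this sum into $R\psi$, apply optional stopping from time $k+1$, and use (5). The result is
$$R\psi\le CI_{3/4}\le C\beta^{1/8}I_{5/8}+C\beta^{-3/4}I_{3/2}\qquad\text{for every }\beta>0.$$
Since $I_{5/8}\le C\psi$, a small fixed $\beta$ gives $R\psi\le\frac12\psi+CI_{3/2}$. Eliminating $I_{3/2}$ between the two bounds proves $R\psi\le\kappa\psi$.

**Conclusion.** Summing (20) gives $\sum_kZ_k=\sum_jR^j\sum_ka_k\le C\psi$. This is the second bound in (8).

For the first bound, iterate (20) $j$ times to get
$$Z_k=a_k^{(j)}+\sum_{l\leq k}R_l^{(j)}Z_{k-l}.$$
By (21),
$$a^{(j)}_k+R_k^{(j)}H\le C_j\langle k\rangle^{-3/2}H,\qquad\sum_lR_l^{(j)}H=R^jH\le C\kappa^{j-1}H.$$
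Put $z_k=\sup_\theta Z_k/H$, which is bounded by Lemma 5, and $m_k=\max_{i\le k}\langle i\rangle^{3/2}z_i$. Splitting the sum at $l=k/2$ gives
$$\langle k\rangle^{3/2}z_k\le C_j+C\kappa^{j-1}m_k+C_j\sum_{i\le k}z_i.$$
For any $i_0\ge1$, the last sum is at most $Ci_0+Ci_0^{-1/2}m_k$. Choose $j$, and then $i_0$, so that the total coefficient of $m_k$ is at most $\frac12$. Then $m_k\le C+\frac12m_k$, so $m_k$ is bounded. ∎

### A.3 Positivity: Proof of Lemma 9

**Distinct points on a line can be fitted.** Given inputs $(1,s_j)$ with distinct $s_j$, choose a piecewise linear function that takes the value $y_j\in[K]$ at $s_j$. A network of width four computes it on these inputs. Three neurons carry the constant $1$, the value $s$ and a running sum, with the last two shifted to stay positive. The fourth supplies one ReLU term per layer.

From the resulting features $(1,y)$, the logits $2ky-k^2$ have a strict maximum at $k=y$. Nearby weights fit as well. Thus $\sum_L\Lambda^{-L}\mathbf P(\mathrm{Fit}_L)$ is positive for these inputs. By Lemma 7, it is also continuous in them.

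**Positivity of $V$.** In the notation of Section 3.2, equations (3) and (7) give
$$\mathbf E^*\sum_{k<T}(M_{k+1}\tau_k)^{1/4}\le C\delta^{1/8}\qquad\text{for all }\varepsilon<\delta.$$
Given a small $\eta$, choose $\delta$ so that $\sum_{k<T}M_{k+1}\tau_k\le\eta$ has $\mathbf P^*$-probability at least $\frac12$. On this event, Lemma 4 shows that the true directions at layer $T$ are congruent to
$$(1,\ \tau_Tt_j/r_j),\qquad\text{with }\delta\le\tau_T\le\eta\ \text{ and }\ |r_j-1|\le\eta\|t\|_\infty.$$
For small $\eta$, these configurations form a compact set, and each has distinct points. By the previous step, $\sum_L\Lambda^{-L}\mathbf P(\mathrm{Fit}_L)\ge c>0$ on that set. The strong Markov property gives $V_\varepsilon\ge c/2$ for all $\varepsilon<\delta$.

**General inputs.** Take a first layer with rows $\pm w,\pm w'$, for generic $w$ and $w'$. It maps the inputs to nonzero vectors $z_j\in\mathbb R_+^4$ with distinct directions. Choose $w''$ so that the numbers
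$$t_j=\langle w'',z_j\rangle/\langle\mathbf 1,z_j\rangle$$
are distinct, with $t_1=0$ and $t_2=1$. For small $\varepsilon$, a second layer with rows $\mathbf 1\pm\varepsilon w''$ produces directions congruent to $(1,\varepsilon t_j)$.

By (10), $\liminf_LL^{3/2}\Lambda^{-L}\mathbf P(\mathrm{Fit}_L)$ is positive at this configuration when $\varepsilon$ is small. By Lemma 7, it is bounded below on a neighbourhood of it. The first two random layers reach that neighbourhood with positive probability, and Fatou's lemma completes the proof. ∎

## References

V. I. Afanasyev, C. Böinghoff, G. Kersting and V. A. Vatutin. Limit theorems for weakly subcritical branching processes in random environment. *Journal of Theoretical Probability*, 25, 2012.

Y. Alexander, Y. Slutzky, Y. Ran-Milo and N. Cohen. Do neural networks need gradient descent to generalize? A theoretical study. arXiv:2506.03931, 2025.

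G. Buzaglo, I. Harel, M. S. Nacson, A. Brutzkus, N. Srebro and D. Soudry. How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. *ICML*, 2024.

F. Caravenna and L. Chaumont. An invariance principle for random walk bridges conditioned to stay positive. *Electronic Journal of Probability*, 18, 2013.

P. Chiang et al. Loss landscapes are all you need: Neural network generalization can be explained without the implicit bias of gradient descent. *ICLR*, 2023.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

M. Dunlop, M. Girolami, A. Stuart and A. Teckentrup. How deep are deep Gaussian processes? *JMLR*, 19, 2018.

D. Duvenaud, O. Rippel, R. Adams and Z. Ghahramani. Avoiding pathologies in very deep networks. *AISTATS*, 2014.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume II. Wiley, 1971.

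Y. Guivarc'h and Q. Liu. Propriétés asymptotiques des processus de branchement en environnement aléatoire. *Comptes Rendus de l'Académie des Sciences, Série I*, 332, 2001.

B. Hanin and T. Jiang. Bayesian inference with shaped deep non-linear MLPs. arXiv:2605.30860, 2026.

B. Hanin and A. Zlokapa. Bayesian interpolation with deep linear networks. *PNAS*, 120, 2023.

B. Hanin and A. Zlokapa. Bayesian inference with deep weakly nonlinear networks. arXiv:2405.16630, 2024.

S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

A. Jacot. Implicit bias of large depth networks: A notion of rank for nonlinear functions. *ICLR*, 2023a.

A. Jacot. Bottleneck structure in learned features: Low-dimension vs regularity tradeoff. *NeurIPS*, 2023b.

C. Jakub and M. Nica. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. *JMLR*, 25, 2024.

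C. Kogler, T. Schwarz and S. Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949, 2026.

M. Li and M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. *TMLR*, 2024.

W. Masarczyk et al. The tunnel effect: Building data representations in deep neural networks. *NeurIPS*, 2023.

S. Matzberger and J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.

D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37, 1999.

R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

A. Peleg and M. Hein. Bias of stochastic gradient descent or the architecture: Disentangling the effects of overparameterization of neural networks. *ICML*, 2024.

A. Radhakrishnan, M. Belkin and C. Uhler. Wide and deep neural networks achieve consistency for classification. *PNAS*, 120, 2023.

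S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017.

G. Valle-Pérez, C. Camargo and A. Louis. Deep learning generalizes because the parameter-function map is biased towards simple functions. *ICLR*, 2019.
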